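# On the Persistence of Transients in CHOKe

Claude

*Autonomous unpublished manuscript*

**Abstract.** In steady state, CHOKe holds an unresponsive UDP flow to at most $1/(e+1)=26.9\%$ of a link shared with many TCP flows. Eshete and Jiang showed that a step in the UDP rate can break this limit for about one queueing delay. We determine how persistent the violation can be when the rate varies arbitrarily. Our results are for the fluid model, with a busy link of capacity $C$ and one UDP flow of unrestricted peak rate.

First, for a constant TCP backlog and every $\Delta>0$, we find the exact supremum of the shares that the flow can keep in every window of length $\Delta$. It equals $1/(e+1)$ when $\Delta$ divides the queueing delay of the flow's best steady state. It is strictly larger for every other $\Delta$, however short.

Second, we let the TCP backlog vary between $B_->0$ and $B_+$. In the worst case over both kinds of traffic, the UDP share can stay at least $\delta$ above $1/(e+1)$ for a time
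$$\frac1C\left[\frac{B_+-B_-}{2(e+1)\delta}+\frac{\pi(B_++B_-)}{\sqrt{8e\delta}}+O(B_+)\right],\qquad\delta\to0,$$
and no longer.

## I. Introduction

### A. Overview on Protection Guarantees

A router that keeps no per-flow state cannot meter individual flows. Its protection of responsive traffic is therefore stated as a cap on the share that an unresponsive flow can take. Such caps are usually proved at equilibrium, although a sender has no obligation to stay there.

How much a violation matters depends on how long it lasts. A brief overshoot causes jitter, while an overshoot present in every measurement window takes bandwidth away permanently. We therefore ask: **for how long, and on which time scales, can an unresponsive flow stay above its equilibrium cap?**

### B. CHOKe

CHOKe [1] compares each arriving packet with a uniformly chosen queued packet, and drops both if they belong to the same flow. For one UDP flow among many TCP flows, the following is known.

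- *Steady state.* At a constant sending rate, the UDP link share is at most $1/(e+1)$ and the buffer share is at most $1/2$ [2]–[4]. Further comparisons after a match lower these constants [6].
- *One step.* Eshete and Jiang [5] start from a steady state, change the UDP rate once, and follow the queue for one queueing delay. The share moves against the change in rate and can exceed 70%. Their formulas hold the total backlog and the TCP arrival rate fixed. They also point out that the observed extremes depend on the measurement window.

These results do not say how far a sender can prolong the effect by changing its rate repeatedly.

### C. Contribution of This Paper

We answer that question in the fluid model of Sec. II, where the total backlog is free to move and the UDP peak rate is unrestricted.

Theorem 1 assumes a constant TCP backlog. For every window length, it gives the exact supremum of the shares that can be sustained in all windows. The answer is not monotone in the window length. The steady-state limit is valid for a discrete sequence of lengths, and periodic pulses beat it for all others.

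Theorem 2 allows any TCP behavior that keeps the TCP backlog in $[B_-,B_+]$. For each share strictly between $1/(e+1)$ and $1/2$, it gives the longest time for which that share can be held, up to an additive $7B_+/C$. For a margin $\delta$ above the limit, this time has order $\delta^{-1/2}$ if the TCP backlog is constant. It has order $\delta^{-1}$ if that backlog may shrink by a fixed fraction.

### D. Structure of Paper

Sec. II sets up the model. Sec. III gives two examples and the mathematical background. Sec. IV contains the theorems, Sec. V evaluates them numerically, and Sec. VI concludes. The remaining proofs are in the Appendix.

## II. System Model and Notation

As in [4], [5], a FIFO link of capacity $C$ is always busy, traffic is fluid, and TCP packets are never matched. Arrival rates are measured after the RED drop, so the RED probability may vary with time. They are locally integrable, and the aggregate TCP rate is positive almost everywhere.

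Let $x_0$ be the UDP rate. Let $b_0$ and $b_T$ be the UDP and TCP backlogs, with $b=b_0+b_T$ and $h_0=b_0/b$. Matching thins the queued UDP fluid at the relative rate $x_0/b$. New UDP fluid enters at the rate
$$x_0(1-h_0)=b_T\cdot x_0/b .$$

We use TCP traffic as the clock. Fluid of either kind receives the *label* $s$ if it arrives when the cumulative TCP arrivals equal $s$. Under FIFO service, fluid with the same label leaves together.

**Table I: Notation**

| Symbol | Description |
|---|---|
| $t_a(s),\ t_d(s)$ | arrival and departure times of label $s$ |
| $\theta(s)$ | TCP backlog at time $t_a(s)$ |
| $a(s)=s-\theta(s)$ | label that leaves when $s$ arrives |
| $n(s)=a^{-1}(s)$ | label that arrives when $s$ leaves |
| $\lambda(s)$ | thinning per unit label, $\lambda\,ds=(x_0/b)\,dt$ |
| $\nu(s)$ | UDP fluid delivered per unit label |
| $\mu_0(t)$ | UDP share of the link at time $t$ |

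The labels in $ds$ admit $\theta\lambda\,ds$ of UDP fluid, which is thinned until label $n(s)$ arrives. Hence
$$\nu(s)=\theta(s)\lambda(s)e^{-W(s)},\qquad W(s)=\int_s^{n(s)}\lambda, \tag{1}$$
$$C\,t_d'(s)=1+\nu(s),\qquad \mu_0(t_d(s))=\frac{\nu(s)}{1+\nu(s)}. \tag{2}$$

Fix $0<B_-\le B_+<\infty$. A *profile* is a function $\theta:\mathbb R\to[B_-,B_+]$ for which $a$ is continuous and strictly increasing. A *run* is a profile together with a locally integrable $\lambda\ge0$. Our theorems are statements about (1) and (2) over all runs.

The runs we construct come from actual arrival rates. In them, $\lambda$ is bounded and $\theta$ is Lipschitz and nonincreasing. Equation (2) determines $t_d$, and $t_a=t_d\circ a$. At time $t_a(s)$ the TCP rate is $1/t_a'(s)$, and
$$b_0=\int_{a(s)}^s\theta(v)\lambda(v)e^{-\int_v^s\lambda}\,dv,\qquad x_0=\frac{(\theta(s)+b_0)\lambda(s)}{t_a'(s)} .$$
Since $t_a'\ge1/C$ and $b_0\le B_+$, both rates are bounded and a buffer of size $2B_+$ suffices.

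**Remark:** The constant profile $\theta\equiv B$ describes ack-clocked TCP with a fixed total window $B$ and negligible propagation delay. The relation $db_T/dt\approx0$ is observed during single transients in [5, Eq. (8)]. Theorem 1 assumes it at all times. Theorem 2 does not assume it.

## III. Motivation and Background

### A. Motivating Examples

Both examples have a constant TCP backlog $B$, which we take as the unit of fluid.

*Example 1:* Send narrow pulses, each with $\int\lambda=\ln2$, slightly more than $1/2$ apart in label. Each pulse places $1/2$ unit in the queue. The next pulse halves this amount, and the remainder leaves before another pulse arrives. The output has a period slightly above $0.75B/C$, and every window of that length shows a UDP share close to $1/3$.

*Example 2:* Let $\lambda(s)=1+1/(2s)$ for $s\ge1$. Then (1) gives
$$e\,\nu(s)=\frac{1+1/(2s)}{\sqrt{1+1/s}}>1 .$$
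From time $t_d(1)$ on, the UDP share exceeds $1/(e+1)$ at every instant, by a margin that tends to zero.

### B. Observation and Objective

A violation of the steady-state limit need never end. In Example 1 it has a fixed margin but needs averaging over a window. In Example 2 it needs no averaging but the margin vanishes. Our objective is to find the best permanent margin for each window length, and the longest duration for each instantaneous margin.

### C. Background on Related Models

*1) Steady state.* For constant $\theta=B$ and constant $\lambda$, equation (1) reads $\nu=We^{-W}$, with $e^W=(1-h_0)/(1-2h_0)$. This is the relation of [3], [4]. The flow's best steady state has $W=1$, share $1/(e+1)$, and queueing delay
$$\tau^*=(1+1/e)B/C .$$

*2) Thinned Poisson processes.* For $\theta\equiv1$, the function $\nu$ is the intensity of those points of a Poisson process of intensity $\lambda$ that are followed by an empty unit interval. Hofer-Temmel [9] studies this construction at constant intensity, in connection with Shearer's form of the local lemma [8]. The critical intensity there is $1/e$, and its lattice counterparts are
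$$S(j)=\sup_{0<z<1}z^j(1-z)=\frac{j^j}{(j+1)^{j+1}},\qquad S(0)=1 .$$

*3) Oscillation theory.* For $\theta\equiv1$, the function $E=\exp\int\lambda$ is a positive solution of $E'(s)=\nu(s)E(s+1)$. Positive solutions of such equations, and of their delayed versions, are a classical subject [14]. The criteria in [10]–[13] integrate the coefficient over a window equal to the delay. The critical case, to which Example 2 belongs, is treated in [11]. We need windows of every length, and we need to optimize over variable delays. We are not aware of sharp earlier results on either problem.

## IV. Modeling Persistent Transients

### A. The Share Sustainable in Every Window

Let $\theta\equiv B$, and define
$$\mu^*(\Delta)=\sup_{\lambda}\ \liminf_{t\to\infty}\ \frac1\Delta\int_t^{t+\Delta}\mu_0(t')\,dt' .$$
In the lemmas and proofs of this subsection we take $B=1$. We begin with the construction.

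**Lemma 1.** *Let $k\ge0$ and $J\ge1$ be integers, $w>J/(kJ+1)$, and $0<u<JS(kJ)$. There is a bounded periodic pulse train $\lambda$ with $\int_s^{s+w}\nu\ge u$ for all $s\ge0$.*

*Proof.* Put $j=kJ$. Choose $P$ with $1/(j+1)<P\le w/J$ and $jP<1$. Choose $\omega>0$ smaller than both $1-jP$ and $(j+1)P-1$. Let $\lambda=\xi/\omega$ on the intervals $[iP,iP+\omega]$, $i\ge0$, and $\lambda=0$ elsewhere.

If $s$ lies in a pulse, then $(s,s+1]$ contains the rest of that pulse and the next $j$ pulses, and meets no other. By (1), each pulse delivers $(1-e^{-\xi})e^{-j\xi}$. Choose $\xi$ so that this is at least $u/J$. Every interval of length $w$ contains $J$ full periods. ∎

For the converse, we first reduce to periodic senders. The idea is to examine a window in which the total thinning is nearly minimal. Fluid admitted there survives essentially no better than it would if that window were repeated forever.

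**Lemma 2.** *Write $1/w=k+\eta$, with $k$ an integer and $0\le\eta<1$. Every run satisfies*
$$\liminf_{s\to\infty}\int_s^{s+w}\nu\ \le\ \sup_{\tilde\lambda}\ e^{-kV}G(\tilde\lambda),$$
*where $\tilde\lambda\ge0$ ranges over locally integrable $w$-periodic functions, $V=\int_0^w\tilde\lambda$, and*
$$G(\tilde\lambda)=\int_0^w\tilde\lambda(s)\exp\Big(-\int_s^{s+\eta w}\tilde\lambda\Big)ds .$$

*Proof.* Put $V(s)=\int_s^{s+w}\lambda$. Given $s_0$ and $\zeta>0$, choose $s_1\ge s_0$ with $V(s_1)\le\inf_{s\ge s_0}V(s)+\zeta$. Let $\tilde\lambda$ be the periodic extension of $\lambda$ from $I=[s_1,s_1+w)$.

For $s\in I$, write $s+1=s'+jw$ with $s'\in I$ and $0\le j\le k+1$. Then, with an oriented first integral,
$$W(s)=\int_s^{s'}\lambda+\sum_{i=0}^{j-1}V(s'+iw)\ \ge\ \int_s^{s+1}\tilde\lambda-(k+1)\zeta .$$
Since $1=kw+\eta w$, it follows that $\int_I\nu\le e^{(k+1)\zeta}e^{-kV(s_1)}G(\tilde\lambda)$. Let $s_0\to\infty$ and $\zeta\to0$. ∎

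The periodic problem can be solved exactly. Its proof adapts the weight-shifting argument of Motzkin and Straus [15].

**Lemma 3.** *If $0<\eta<1$ and $J=\lceil1/\eta\rceil-1$, then $G(\tilde\lambda)\le J(1-e^{-V/J})$.*

*Proof.* Regard one period as a circle, rescaled to length 1. For a finite subset of the circle, let $M$ count the gaps longer than $\eta$ between consecutive points. A single point has one gap, of length 1, and the empty set has none. By the Mecke formula, $G$ is the mean of $M$ for a Poisson process of intensity $\tilde\lambda$.

First replace the intensity by masses $v_i$ on finitely many sites, with $\sum v_i=V$. The sites are empty independently, with probabilities $y_i=e^{-v_i}$.

Suppose that two sites $i,j$ are joined by an arc of length at most $\eta$. If one is occupied, occupying the other cannot increase $M$. Indeed, this splits one gap into two, and one of the two lies inside that arc.

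Let $M_{00},M_{01},M_{10},M_{11}$ be the conditional means of $M$ given the occupancies of $(i,j)$. Then
$$\mathbb EM=M_{11}+(M_{01}-M_{11})y_i+(M_{10}-M_{11})y_j+(M_{00}-M_{01}-M_{10}+M_{11})y_iy_j .$$
The coefficients of $y_i$ and $y_j$ are nonnegative. If $v_i+v_j$ is held fixed, so is $y_iy_j$, and $\mathbb EM$ is convex in $v_i$. We can therefore move both masses to one of the two sites without decreasing $\mathbb EM$.

Repeat until all remaining sites are more than $\eta$ apart. At most $J$ sites remain, so concavity gives
$$\mathbb EM\le\sum_i(1-e^{-v_i})\le J(1-e^{-V/J}).$$

For the original intensity, round the Poisson points down to a grid. Every gap longer than $\eta$ remains so once the grid is fine enough. Fatou's lemma completes the proof. ∎

**Theorem 1.** *Suppose the TCP backlog is a constant $B$. For every $\Delta>0$, with $D=C\Delta/B$,*
$$\boxed{\ \mu^*(\Delta)=\frac1D\ \sup_{k\ge0,\ J\ge1}\ \min\Big\{J\,S(kJ),\ D-\frac{J}{kJ+1}\Big\}\ } \tag{3}$$
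*where $k$ and $J$ are integers. Periodic pulse trains approach this value.*

*Proof.* Define
$$m(w)=\sup\{JS(kJ):\ J/(kJ+1)<w\}.$$
We first show that every run satisfies
$$\liminf_{s\to\infty}\int_s^{s+w}\nu\le m(w). \tag{4}$$
Write $1/w=k+\eta$. If $\eta>0$, Lemmas 2 and 3 bound the left side by
$$\sup_V\ Je^{-kV}(1-e^{-V/J})=JS(kJ).$$
Here $J\eta<1$, so $J/(kJ+1)<w$. If $\eta=0$, then $k\ge1$ and Lemma 2 gives the bound
$$\sup_V Ve^{-kV}=\frac1{ek}=\lim_{J\to\infty}JS(kJ).$$
In this case $J/(kJ+1)<w$ for every $J$. This proves (4).

A time window of length $\Delta$ carries $D$ units in all. Suppose that every late window carries at least $u$ units of UDP, where $0<u<D$. Each then carries at most $w=D-u$ units of TCP, so $\int_s^{s+w}\nu\ge u$ for all large $s$. By (4), $u\le m(D-u)$. Every pair $(k,J)$ in the definition of $m(D-u)$ has $D-J/(kJ+1)>u$. Hence the supremum in (3) is at least $u$.

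Conversely, let $u>0$ be smaller than both entries of the minimum for some $(k,J)$. Apply Lemma 1 with $w=D-u$. A time window starting after $t_d(0)$ with less than $u$ of UDP would contain more than $w$ of TCP, contradicting that lemma. ∎

**Corollary 1.** *With a constant TCP backlog, $\mu^*(\Delta)=1/(e+1)$ if $\Delta\in\{\tau^*,\tau^*/2,\tau^*/3,\dots\}$. For every other $\Delta>0$, $\mu^*(\Delta)>1/(e+1)$.*

**Remark:** Inequality (4) and Lemma 1 also give a sharp oscillation criterion. For locally integrable $p\ge0$, the equation $E'(s)=p(s)E(s+1)$ has no eventually positive solution if
$$\liminf_{s\to\infty}\int_s^{s+w}p>m(w),$$
and $m(w)$ cannot be lowered. To see this, take $\lambda=E'/E$. The case $m(1)=1/e$ is the advanced form of the criterion of Koplatadze and Chanturiya [10].

### B. Feasibility of a Transient

We now allow an arbitrary profile. Let $\hat\nu\ge0$ be an integrable target on $[0,L]$. Define $Z$ by the method of steps from
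$$Z(s)=1\quad(s\le0),\qquad Z'(s)=-\frac{\hat\nu(s)}{\theta(s)}\,Z(s-\theta(s))\quad(0\le s\le L). \tag{5}$$

**Lemma 4.** *For a given profile, the following are equivalent.*

*(a) Some run has $\nu\ge\hat\nu$ almost everywhere on $[0,L]$.*

*(b) $Z>0$ on $[0,L]$.*

*(c) Some run has $\nu=\hat\nu$ almost everywhere on $[0,L]$, and $\lambda=0$ elsewhere.*

*If $\hat\nu$ is bounded, $\lambda$ in (c) can be taken bounded.*

Condition (b) is the analogue, for CHOKe, of Shearer's positivity condition [8], [9]. It reduces the duration problem to locating the first zero of $Z$.

### C. Analysis of the Longest Overshoot

Fix a share $\mu\in(1/(e+1),1/2)$, and put $c=\mu/(1-\mu)\in(1/e,1)$. Let $\gamma>1$ and $\kappa\in(0,\pi/2)$ be the unique solutions of
$$\Big(1-\frac1\gamma\Big)^{\gamma-1}=c,\qquad \frac{\kappa}{\sin\kappa}\,e^{-\kappa\cot\kappa}=c. \tag{6}$$
Set
$$\Phi=\gamma(B_+-B_-)+\frac{\pi}{2\kappa}(B_++B_-).$$

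**Lemma 5.** *Let $\hat\nu\equiv c$.*

*(a) For every profile, $Z>0$ on $[0,L]$ implies $L\le\Phi+\frac32B_+$.*

*(b) There is a nonincreasing, piecewise linear profile for which $Z>0$ on $[0,L]$ whenever $L<\Phi-5B_+$.*

When $B_-=B_+$, equation (5) has constant coefficients, and $\Phi$ is the classical half-period of its slowest oscillating mode. The new part is the optimization over profiles. The profile in (b) waits at $B_+$, shrinks linearly to $B_-$, and waits again.

To pass from labels to time, we must bound the UDP fluid delivered during an overshoot.

**Lemma 6.** *If a run has $\nu\ge1/e$ almost everywhere on $[0,L]$, then $\int_0^L(\nu-1/e)\le B_+$.*

Thus an uninterrupted overshoot, however long, gains at most $B_+$ over the best steady-state ratio of UDP to TCP.

**Theorem 2.** *Let $1/(e+1)<\mu<1/2$. Let $T^*(\mu)$ be the supremum of the lengths of time intervals on which $\mu_0\ge\mu$ almost everywhere, over all runs with TCP backlog in $[B_-,B_+]$. Then*
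$$\boxed{\ \big|\,C\,T^*(\mu)-(1+1/e)\,\Phi\,\big|\le7B_+\ } \tag{7}$$

*Proof.* Consider such an interval, of length $T$, and shift the labels so that it is $[t_d(0),t_d(L)]$. By (2), $\nu\ge c$ almost everywhere on $[0,L]$. Lemmas 4 and 5(a) give $L\le\Phi+\frac32B_+$. Lemma 6 then gives
$$CT=\int_0^L(1+\nu)\le(1+1/e)L+B_+\le(1+1/e)\Phi+4B_+ .$$

Conversely, take $0<L<\Phi-5B_+$. Lemmas 5(b) and 4 give a run with $\nu=c$ on $[0,L]$. It holds the share $\mu$ for a time $(1+c)L/C$. Hence
$$CT^*\ge(1+1/e)(\Phi-5B_+),$$
which is also trivially true if $\Phi\le5B_+$. Finally, $5(1+1/e)<7$. ∎

**Corollary 2.** *If $\mu=1/(e+1)+\delta$, then as $\delta\downarrow0$,*
$$C\,T^*(\mu)=\frac{B_+-B_-}{2(e+1)\delta}+\frac{\pi(B_++B_-)}{\sqrt{8e\delta}}+O(B_+),$$
*with an absolute implied constant.*

**Remark:** The upper bound holds however TCP reacts within the stated range. For $B_-<B_+$, the matching construction chooses the TCP backlog as well as the UDP rate. For $B_-=B_+$, it chooses only the UDP rate.

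## V. Evaluation

The numbers below are computed from (3) and (7), not simulated. We use $C=2500$ packets per second, as in [5], and a TCP backlog of $B=500$ packets. Then $\tau^*\approx273.6$ ms.

### A. Window Length

**Table II: Supremum of the shares sustainable in every window**

| $\Delta$ (ms) | 100 | $\tau^*/2$ | 150 | 200 | $\tau^*$ | 300 | 400 | 600 |
|---|---|---|---|---|---|---|---|---|
| $\mu^*(\Delta)$ (%) | 29.6 | 26.9 | 33.3 | 29.6 | 26.9 | 33.3 | 50.0 | 33.3 |

A sender can keep almost a third of the link in every 150 ms window. No sender can keep a fixed margin above $1/(e+1)$ in every window of the greater length $\tau^*$.

### B. Duration

For $\mu=27\%$, equation (6) gives $\gamma\approx93.3$ and $\kappa\approx0.1037$. With the TCP backlog fixed at 500 packets, $T^*=8.3\pm1.4$ s, or about 30 queueing delays. If that backlog may range from 250 to 500 packets, $T^*=19.0\pm1.4$ s.

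## VI. Conclusion

In the fluid model, the transient effect found in [5] can be extended far beyond one queueing delay. With a constant TCP backlog, the limit $1/(e+1)$ can be beaten by a fixed margin in every window of length $\Delta$ exactly when $\Delta$ does not divide $\tau^*$. With the TCP backlog in $[B_-,B_+]$, a fixed instantaneous margin can be held only for a finite time. Theorem 2 determines that time to within $7B_+/C$ for shares below $1/2$.

The constructions use knowledge of the TCP backlog and may need high peak rates. We have not treated packet-level fluctuations, or the exact window formula for a varying TCP backlog.

## Appendix

### Proof of Corollary 1

The best steady state gives $\mu^*\ge1/(e+1)$. Put $w=\Delta/\tau^*=De/(e+1)$, so that $D-w=w/e=D/(e+1)$.

Suppose $1/w$ is an integer $k_0$. If $J/(kJ+1)\ge w$, the second entry of the minimum in (3) is at most $w/e$. Otherwise $k\ge k_0$, and the first entry satisfies
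$$JS(kJ)=\sup_V Je^{-kV}(1-e^{-V/J})\le\sup_V Ve^{-kV}\le w/e .$$
So $\mu^*=1/(e+1)$.

Now suppose $1/w=k+\eta$ with $0<\eta<1$. Take $J=\lceil1/\eta\rceil-1$ and $j=kJ$. Since $J/(kJ+1)<w$, the second entry exceeds $w/e$. Strict concavity of the logarithm gives
$$-\ln S(j)=\int_j^{j+1}(1+\ln x)\,dx<1+\ln(j+\tfrac12).$$
Also $J/w=j+J\eta\ge j+\frac12$, because $\eta\ge1/(J+1)$. Hence $JS(j)>w/e$ as well. ∎

### Proof of Lemma 4

For an absolutely continuous function on $[l,r]$, let a bar denote its continuous extension by constants. Any two such functions satisfy
$$Z(r)E(r)-Z(l)E(l)=\int_l^r\big[\bar Z(a(s))E'(s)+\bar E(n(s))Z'(s)\big]\,ds. \tag{8}$$
To obtain this, integrate $\bar Z\circ a$ against $d\bar E$ by parts over $\mathbb R$, and use $\int\bar E\,d(\bar Z\circ a)=\int(\bar E\circ n)\,d\bar Z$. Put $q=\hat\nu/\theta$.

*(a) implies (b).* Suppose $r\le L$ is the first zero of $Z$. Let $E(s)=\exp\int_0^s\lambda$ on $[0,r]$. By (1),
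$$E'=(\nu/\theta)\,e^{W}E\ge q\cdot(\bar E\circ n).$$
Identity (8) on $[0,r]$ now gives
$$-1=\int_0^rZ(a(s))\big[E'(s)-q(s)\bar E(n(s))\big]ds\ge0,$$
a contradiction.

*(b) implies (c).* Set $E=1$ on $[L,\infty)$, and solve $E'(s)=q(s)E(n(s))$ backward on $[0,L]$. This can be done in steps, since $n(s)-s\ge B_-$.

Suppose $l\ge0$ is the last zero of $E$. By (b), $Z$ is nonincreasing, so its extension from $[l,L]$ satisfies $\bar Z\le Z$ on $(-\infty,L]$. Identity (8) gives
$$Z(L)=\int_l^Lq(s)E(n(s))\big[\bar Z(a(s))-Z(a(s))\big]ds\le0,$$
a contradiction.

So $E>0$ on $[0,L]$. Take $\lambda=E'/E$ there and $\lambda=0$ elsewhere. Then (1) gives $\nu=\theta E'/(E\circ n)=\hat\nu$, and $\lambda$ is bounded if $\hat\nu$ is.

Finally, (c) trivially implies (a). ∎

### Proof of Lemma 5

*The parameters.* Put $\varepsilon=1+\ln c\in(0,1)$ and $z=1/(\gamma-1)$. Equations (6) become
$$\varepsilon=1-\frac{\ln(1+z)}z,\qquad \varepsilon=1-\kappa\cot\kappa+\ln\frac\kappa{\sin\kappa}=\frac{\kappa^2}2+\frac{\kappa^4}{36}+\cdots. \tag{9}$$
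The first expression increases from 0 to 1 on $z>0$. The series has positive coefficients and exceeds 1 at $\kappa=\pi/2$. So $\gamma$ and $\kappa$ exist and are unique.

*Comparison.* For a number $\vartheta>0$, define
$$R_\vartheta[f](s)=\frac c\vartheta\exp\int_{s-\vartheta}^sf .$$
Its logarithmic derivative in $\vartheta$ is
$$f(s-\vartheta)-1/\vartheta. \tag{10}$$
While $Z>0$, the function $g=-Z'/Z$ is locally bounded and vanishes for $s<0$. For $s>0$ it satisfies the generalized characteristic equation [14],
$$g(s)=R_{\theta(s)}[g](s).$$

We use the following standard principle, for any profile $\theta$. Suppose that on an interval $(l,r)$,
$$f_1(s)\le R_{\theta(s)}[f_1](s),\qquad f_2(s)\ge R_{\theta(s)}[f_2](s).$$
Suppose also that $f_1\le f_2$ on $(a(l),l)$, and that $f_1$ is bounded above on $(a(l),s]$ for each $s<r$. Then $f_1\le f_2$ on $(l,r)$.

Indeed, $e^x-e^y\le e^x(x-y)_+$ gives $(f_1-f_2)_+(s)\le K\int_l^s(f_1-f_2)_+$, with $K$ uniform on $(l,r']$ for each $r'<r$. Gronwall's inequality [7] applies.

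*Two explicit solutions.* Put $X=\pi/(2\kappa)>1$ and
$$F(x)=\kappa\cot\kappa+\kappa\tan\kappa x,\qquad |x|<X .$$
We have $\exp\int_{x-1}^xF=e^{\kappa\cot\kappa}(\cos\kappa+\sin\kappa\tan\kappa x)$. By (6),
$$F=R_1[F]\quad\text{on }(1-X,X).$$
Thus every translate of $F(s/B)/B$ solves $f=R_B[f]$ on the corresponding interval. The function $F$ is increasing, vanishes at $1-X$, and tends to infinity at $X$. Also $F(0)<1$. Since $\kappa\cot\kappa\ge\cos\kappa$,
$$F(x)\ge1-\kappa^2/2+\kappa^2x\qquad(0\le x<X). \tag{11}$$

For any $s_*$, the function $H(s)=\gamma/(s_*-s)$ satisfies, for $s<s_*$ and all $\vartheta>0$,
$$R_\vartheta[H](s)=\frac c\vartheta\Big(1+\frac{\vartheta}{s_*-s}\Big)^\gamma\ge H(s). \tag{12}$$
The middle expression is minimized at $\vartheta=(s_*-s)/(\gamma-1)$, where (6) gives equality.

**Part (a).** Assume $Z>0$ on $[0,L]$, so that $g$ is bounded there. All statements about $g$ below are for $s\le L$.

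*Stage 1.* Let $F(x_1)=1$. By (11), $0<x_1\le\frac12$. Put $s_1=(X-1+x_1)B_+$ and
$$f(s)=\begin{cases}F(s/B_++1-X)/B_+,&-B_+<s\le s_1,\\[2pt] 1/B_+,&s>s_1.\end{cases}$$
This function is nondecreasing, at most $1/B_+$, and negative for $s<0$. By (10), $R_\vartheta[f]\ge R_{B_+}[f]$ for $\vartheta\le B_+$. Moreover, $R_{B_+}[f]$ equals $f$ on $(0,s_1]$ and is nondecreasing, so it is at least $f$ for all $s>0$. Comparison gives $g\ge f$. In particular, $g\ge1/B_+$ for $s\ge s_1$.

*Stage 2.* Put $s_2=s_1+B_+$ and $s_*=s_2+\gamma B_+$. On $[s_1,s_2]$ we have $H\le1/B_+\le g$. By (12) and comparison, $g\ge H$ on $[s_2,s_*)$. Hence $L<s_*$, and $g\ge1/B_-$ for $s\ge s_3:=s_*-\gamma B_-$.

*Stage 3.* Put $s_4=s_3+B_+$. For $s\ge s_4$, (10) shows that $R_\vartheta[g](s)$ is nondecreasing in $\vartheta\in[B_-,B_+]$. So $g\ge R_{B_-}[g]$ there.

Using the constant profile $B_-$, compare $g$ with $F((s-s_4)/B_-)/B_-$. This function is below $1/B_-\le g$ on $[s_4-B_-,s_4]$, and it blows up at $s_4+XB_-$. Therefore
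$$L\le s_4+XB_-=\Phi+(1+x_1)B_+\le\Phi+\tfrac32B_+ .$$

**Part (b).** Now put
$$s_1=(X-2)_+B_+,\qquad s_*=s_1+(\gamma-1)B_+,\qquad s_2=s_*-(\gamma-1)B_-,$$
and take the profile
$$\theta(s)=\begin{cases}B_+,&s\le s_1,\\ (s_*-s)/(\gamma-1),&s_1\le s\le s_2,\\ B_-,&s\ge s_2.\end{cases}$$
Since $Z(s)=\exp(-\int_0^sg)$, no zero can occur while $g$ stays bounded.

*Stage 1.* We claim that $g\le1/B_+$ for $s<s_1$. This is trivial if $X\le2$. Otherwise $F(s/B_++2-X)/B_+$ is nonnegative on $[-B_+,0]$, solves the characteristic equation on $[0,s_1]$, and is at most $F(0)/B_+$ there. Comparison proves the claim.

*Stage 2.* On $[s_1-B_+,s_1]$ we have $H\ge1/B_+$. On $[s_1,s_2]$, (12) holds with equality at $\vartheta=\theta(s)$. So $g\le H$ there, and
$$g\le H(s_2)=(1+z)/B_-\qquad\text{for all }s<s_2 .$$

*Stage 3.* Suppose $X>3$, that is, $\kappa<\pi/6$. The ratio $\varepsilon/\kappa^2$ increases with $\kappa$ and is below $0.51$ at $\pi/6$. On the other hand,
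$$1-\frac{\ln(1+y)}y\ge\frac y2-\frac{y^2}3>0.54\,\kappa^2\qquad\text{at }y=\tfrac32\kappa^2 .$$
By (9), $z\le\frac32\kappa^2$. Then (11) gives $F(2)\ge1+z$.

Consequently $F((s-s_2)/B_-+3)/B_-$ dominates $g$ on $(s_2-B_-,s_2)$. By comparison, it continues to do so on $(s_2,\ s_2+(X-3)B_-)$.

In all cases, $Z$ has no zero before
$$s_2+(X-3)_+B_-\ \ge\ \Phi-3B_+-2B_-\ \ge\ \Phi-5B_+ .\qquad∎$$

### Proof of Lemma 6

For $\nu\ge1/e$ and $y\ge0$,
$$\nu e^y=(\nu-1/e)e^y+e^{y-1}\ge\nu-1/e+y. \tag{13}$$
Let $s_0=\min\{L,n(0)\}$. For $0\le s\le s_0$, put $Q(s)=\int_{s_0}^{n(s)}\lambda\ge0$. By (13) and (1),
$$\int_0^{s_0}(\nu-1/e)+\int_0^{s_0}Q\ \le\ \int_0^{s_0}\theta(s)\lambda(s)e^{-\int_s^{s_0}\lambda}\,ds\ \le\ B_+. \tag{14}$$
If $s_0=L$, we are done.

Otherwise $a(s_0)=0$. Use (13) with $y=W$, write $\theta(v)=\int_{a(v)}^vds$, and exchange the order of integration:
$$\int_{s_0}^L(\nu-1/e)+\int_{s_0}^LW\ \le\ \int_{s_0}^L\theta(v)\lambda(v)\,dv\ \le\ \int_0^{s_0}Q+\int_{s_0}^LW .$$
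Cancel the integrals of $W$ and add (14). ∎

### Proof of Corollary 2

By (9),
$$\gamma=\frac1{2\varepsilon}+O(1),\qquad \frac1\kappa=\frac1{\sqrt{2\varepsilon}}+O(\sqrt\varepsilon).$$
Expanding $\varepsilon=1+\ln(\mu/(1-\mu))$ at $\mu=1/(e+1)$ gives $\varepsilon=(e+1)^2\delta/e+O(\delta^2)$. Substituting into (7) proves the claim. ∎
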